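# Paying for Depth, Not for Steps: Differentially Private Best-First Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The anonymization algorithm SafePub explores a generalization lattice by a randomized best-first search and divides its privacy budget among the $T$ steps. We show that, when only the final node is released, the cost can be tied to the depth $H$ of the search graph instead. Our algorithms work on every finite rooted acyclic graph and for every score function of sensitivity one. First, if the search stops at a geometrically distributed time and chooses its result privately, it consumes the budget of only $2H+1$ steps, whatever its expected length. Its error is $\tilde O(H/\epsilon)$. Here error $\alpha$ means coming within $\alpha$ of the worst $T$-step best-first run that may ignore score differences of at most $\alpha$. Second, for scores in $[0,R]$, we give an $(\epsilon,\delta)$-private algorithm with polynomially many score evaluations and error $\tilde O(\min\{\sqrt H/\epsilon,(R/\epsilon^2)^{1/3}\})$. Composition gives $\tilde O(T/\epsilon)$ and $\tilde O(\sqrt T/\epsilon)$, respectively. For $T\ge H$, small $\delta$ and worst-case scores, both new bounds are optimal up to logarithmic factors. We also give a counterexample to the privacy theorem stated for SafePub's search, which our first algorithm repairs.

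**Keywords:** Differential privacy, anonymization, best-first search, private selection, first-passage percolation.

## 1 Introduction

An anonymization algorithm has to decide how strongly each attribute is generalized. The possible decisions form a lattice of exponential size, so they are often explored heuristically. Bild, Kuhn and Prasser [2] proposed a randomized version of such a heuristic as a part of SafePub. It maintains a frontier of candidates, selects one with the exponential mechanism, and adds the children of that candidate to the frontier. Since old candidates are kept, the search can back out of a dead end.

This ability is expensive under the usual accounting. Each of the $T$ steps receives a budget of $\epsilon/T$, so a longer search makes every decision noisier. Yet most of these decisions are never published. The output is a single node, at most $H$ edges away from the root, and $T$ can be exponentially larger than $H$.

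We therefore ask whether a private search has to pay for the steps that it abandons. For independent trials, Liu and Talwar [17] showed that it does not. In a best-first search, however, the abandoned steps are adaptive, and they determine which nodes are examined at all.

### 1.1 Contributions and Outline

We prove that abandoned steps cost only logarithmic factors in the error. Table 1 compares our bounds with those of existing general methods. Scores have sensitivity one, $V$ is the set of nodes, $b$ bounds the number of children of a node, and the error is that of Definition 2.

| Method | Privacy | Error | Score evaluations |
|---|---|---|---|
| Exponential mechanism on $V$ [18] | $\epsilon$ | $O(\log\lvert V\rvert/\epsilon)$ | $\lvert V\rvert$ |
| Basic composition | $\epsilon$ | $\tilde O(T/\epsilon)$ | $O(bT)$ |
| Advanced composition [6, 9] | $(\epsilon,\delta)$ | $\tilde O(\sqrt T/\epsilon)$ | $O(bT)$ |
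| **Theorem 6** | $\epsilon$ | $\tilde O(H/\epsilon)$ | $O(bT)$ expected |
| **Theorem 9** | $(\epsilon,\delta)$ | $\tilde O(\sqrt\kappa/\epsilon)$ | $\tilde O(\kappa b^2T^2)$ |

**Table 1.** Guarantees at constant confidence. The last row assumes $\epsilon\le1$ and scores in $[0,R]$ with $R\ge1/\epsilon$, and $\kappa=\min\{H,T,(R\epsilon)^{2/3}\}$. The symbol $\tilde O$ hides logarithms of $b$, $T$, $R$ and $1/\delta$.

Theorem 10 gives worst-case lower bounds of order $\min\{H,T\}/\epsilon$ and, for small $\delta$, $\sqrt\kappa/\epsilon$. They hold on generalization lattices, even with unlimited computation.

Section 2 fixes the model and Section 3 outlines the approach. Sections 4 and 5 present the two algorithms. Section 6 contains the lower bounds and the consequences for SafePub. Sections 7 to 9 discuss related work, limitations and open questions.

## 2 Background and Preliminaries

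### 2.1 Solution Spaces

A *search graph* is a finite directed acyclic graph with node set $V$ and a root $\top$ from which every node is reachable. Each node has at most $b$ children, and each path has at most $H$ edges. The graph is public. In a generalization lattice, a child lowers the level of one attribute by one. There $b$ is the number of attributes and $H$ is the sum of the heights of their hierarchies.

The *frontier* $F(A)$ of a set $A\subseteq V$ consists of the children of nodes in $A$ that are not themselves in $A$.

### 2.2 Differential Privacy

Two datasets are *neighbors* if one results from adding a record to the other. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$P[\mathcal M(D)\in S]\le e^\epsilon P[\mathcal M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. We omit $\delta$ when it is zero. The *sensitivity* of a function is its largest change between neighbors.

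Each node $x$ has a score $s(D,x)$, written $s(x)$ when $D$ is fixed. By rescaling, we assume that the scores have sensitivity at most one. The exponential mechanism $\mathcal E^\epsilon(D,C)$ returns $x\in C$ with probability proportional to $\exp(\epsilon s(D,x)/2)$. Equivalently, it maximizes $\epsilon s(D,x)/2+G_x$ for independent standard Gumbel variables $G_x$.

**Theorem 1** ([18])**.** *For fixed $C$, the mechanism $\mathcal E^\epsilon(\cdot,C)$ is $\epsilon$-differentially private. It misses the best score in $C$ by more than $\alpha$ with probability at most $(|C|-1)e^{-\epsilon\alpha/2}$.*

**Theorem 2** ([8, 9])**.** *Privacy parameters add up under adaptive composition. Moreover, for every $\delta'>0$, the adaptive composition of $M$ mechanisms that are $(\epsilon_0,\delta_0)$-differentially private is differentially private with parameters*
$$\Big(\epsilon_0\sqrt{2M\ln(1/\delta')}+M\epsilon_0(e^{\epsilon_0}-1),\ M\delta_0+\delta'\Big).$$

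### 2.3 Quality Assessment

We compare a mechanism with a best-first search that cannot resolve small differences. Throughout, $1\le T\le|V|-1$.

**Definition 1** ($\alpha$-run)**.** An *$\alpha$-run* of length $t$ is a sequence $x_0=\top,x_1,\dots,x_t$ in which each $x_i$ with $i\ge1$ belongs to $F(\{x_0,\dots,x_{i-1}\})$ and has a score within $\alpha$ of the best score in this frontier. Let $\mathrm{val}^T_\alpha(D)$ be the minimum of $\max_i s(D,x_i)$ over all $\alpha$-runs of length $T$.

**Definition 2** (Error)**.** A mechanism has *error $\alpha$* for $T$ steps with confidence $1-\eta$ if, for every $D$, it returns a node of score at least $\mathrm{val}^T_\alpha(D)-\alpha$ with probability at least $1-\eta$.

For example, if every $\alpha$-run finds an optimal node within $T$ steps, then the result must be within $\alpha$ of the optimum.

This is the guarantee that Theorem 1 gives when applied step by step. Performing $T$ steps and one final selection, each with budget $\epsilon/(T+1)$, yields error $\frac{2(T+1)}{\epsilon}\ln(2bT^2/\eta)$.

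## 3 Overview of the Approach

Figure 1 shows our first algorithm. The selected nodes are called *pivots*.

```
Input:  dataset D, budgets ε̃, ε_f > 0, stopping probability γ
Output: a node
1: A ← {⊤}
2: while F(A) ≠ ∅ do
3:     add the pivot E^ε̃(D, F(A)) to A
4:     with probability γ, leave the loop
5: end while
6: return E^ε_f(D, A)
```
**Fig. 1.** Search with random stopping. Neither $A$ nor the number of steps is released.

SafePub's search [2, Fig. 7] differs in two places. It performs a fixed number of steps, and it returns the pivot with the highest exact score. Theorem 10 of [2] states that this is differentially private. However, comparing exact scores is a further access to the data.

**Proposition 3.** *As a function of its input dataset, the search in [2, Fig. 7] is in general not $(\epsilon,\delta)$-differentially private for any $\epsilon$ and any $\delta<1$.*

*Proof.* Take one binary attribute with a hierarchy of height one, a single step, and the Granularity score of [2] with suppression threshold $k$. The only possible pivot is the identity transformation. On $k-1$ copies of a record, both it and $\top$ have score $-(k-1)$, so $\top$ is returned. On $k$ copies their scores are $-k/2$ and $-k$, so the identity is returned. Both outcomes have probability one. □

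In the complete SafePub mechanism the search receives a random sample. The example therefore refutes the stated theorem without determining the privacy of the complete mechanism.

Line 6 of Figure 1 repairs this defect. Line 4 removes the dependence on the number of steps. To prove this, we view the search as a race along the paths of the graph, in which every output is certified by just two paths.

Our second algorithm jumps from one bottleneck of the search to the next. It evaluates the backtracking in between exactly and privatizes only the jumps. The main difficulty is to prevent the errors of successive jumps from adding up.

## 4 Search With Random Stopping

### 4.1 Privacy

With $\gamma=0$, Figure 1 lists all nodes in a random order, beginning with $\top$. We call this order the *pivot sequence* and denote its law by $P_D$.

**Lemma 4.** *Fix $B\subseteq V$ and distinct nodes $u_1,\dots,u_j\in B$. Let $E$ be the event that the first $j$ members of $B$ in the pivot sequence are $u_1,\dots,u_j$, in this order. For all neighbors $D,D'$,*
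$$P_D[E]\le e^{jH\tilde\epsilon}\,P_{D'}[E].$$

*Proof.* Define the rates
$$r_x=e^{\tilde\epsilon s(D,x)/2},\qquad r'_x=e^{\tilde\epsilon(s(D',x)-1)/2}.$$
They satisfy $e^{-\tilde\epsilon}r_x\le r'_x\le r_x$.

We use the classical representation of random growth by exponential clocks [20]. Give each $x\ne\top$ an independent exponential variable $X_x$ of rate $r_x$. The clock of $x$ starts when $x$ enters the frontier, and $x$ is selected $X_x$ time units later. By memorylessness, the next pivot is always drawn from the frontier with probability proportional to its rate. The resulting order thus has law $P_D$. The rates $r'_x$ give $P_{D'}$, since a common factor does not matter.

Let the length of a path from $\top$ be the sum of $X_x$ over its nodes other than $\top$. The time $\tau(x)$ at which $x$ is selected is the length of a shortest path to $x$. Almost surely, distinct paths have distinct lengths.

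For a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_j)$ of paths from $\top$ to $u_1,\dots,u_j$, let $E_\Gamma$ be the event that each $\Gamma_i$ is the unique shortest path to $u_i$ and
$$\tau(u_1)<\dots<\tau(u_j)<\tau(y)\quad\text{for all other }y\in B.$$
Up to a null set, these events partition $E$. Let $W$ be the set of nodes other than $\top$ on the paths of $\Gamma$, so that $|W|\le jH$.

Fix the clocks in $W$. Increasing a clock outside $W$ leaves the lengths of all $\Gamma_i$ unchanged and shortens no path. Hence it preserves $E_\Gamma$. Since $r'_x\le r_x$, the clocks are stochastically larger under $D'$. The conditional probability of $E_\Gamma$ is therefore at least as large under $D'$ as under $D$.

For each clock in $W$, the densities satisfy
$$r'_xe^{-r'_xt}\ge e^{-\tilde\epsilon}\,r_xe^{-r_xt}\qquad(t\ge0).$$
Integrating over these clocks gives $P_{D'}[E_\Gamma]\ge e^{-\tilde\epsilon|W|}P_D[E_\Gamma]$. Summing over $\Gamma$ proves the claim. □

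**Theorem 5.** *For every $\gamma\in[0,1]$, the algorithm in Figure 1 is $(2H\tilde\epsilon+\epsilon_f)$-differentially private.*

*Proof.* Let $\mathcal M(D_1,D_2)$ denote the algorithm that uses $D_1$ in line 3 and $D_2$ in line 6. Fix neighbors $D,D'$ and a node $v$. Conditioning on $A$ and applying Theorem 1 gives
$$P[\mathcal M(D,D)=v]\le e^{\epsilon_f}P[\mathcal M(D,D')=v].$$

To compare $\mathcal M(D,D')$ with $\mathcal M(D',D')$, we draw the randomness of lines 4 and 6 in advance. Put each node other than $\top$ into a set $Z$ independently with probability $\gamma$, and stop after the first pivot in $Z$. Order all nodes by $\epsilon_fs(D',x)/2+G_x$, call this order $\succ$, and return the largest visited node. The pair $(Z,\succ)$ is independent of the pivot sequence and has the same law in both executions. We condition on it.

If $Z=\emptyset$, all nodes are visited and the two outputs agree. Otherwise put $B=Z\cup\{x:x\succeq v\}$.

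- If $v\in Z$, the output is $v$ exactly when $v$ is the first member of $B$ in the pivot sequence.
- If $v\notin Z$, the output is $v$ exactly when the first two members of $B$ are $v$ and then some $u\in Z$ with $u\prec v$. These events are disjoint for different $u$.

Lemma 4 with $j\le2$ bounds the ratio of the conditional probabilities by $e^{2H\tilde\epsilon}$. Averaging over $(Z,\succ)$ completes the proof. □

### 4.2 Quality

**Theorem 6.** *Let $\epsilon>0$ and $0<\eta<1$. With $\tilde\epsilon=\epsilon_f=\epsilon/(2H+1)$ and $\gamma=\eta/(2T)$, the algorithm in Figure 1 is $\epsilon$-differentially private and performs at most $2T/\eta$ steps in expectation. With confidence $1-\eta$, it has error*
$$\alpha=\frac{2(2H+1)}{\epsilon}\ln\frac{6bT^2}{\eta^2}$$
*for $T$ steps.*

*Proof.* Privacy follows from Theorem 5, and the expected number of steps is at most $1/\gamma$.

The search stops before step $T$ with probability at most $\gamma T=\eta/2$. Each of the first $T$ frontiers has at most $bT$ nodes. By Theorem 1, the first $T$ steps of the pivot sequence fail to form an $\alpha$-run with probability at most $bT^2e^{-\tilde\epsilon\alpha/2}$. Averaging Theorem 1 over $A$, line 6 loses more than $\alpha$ with probability at most $\gamma^{-1}e^{-\tilde\epsilon\alpha/2}$.

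The last two probabilities sum to at most $(3bT^2/\eta)e^{-\tilde\epsilon\alpha/2}=\eta/2$. Outside the three events, the result has score at least $\mathrm{val}^T_\alpha(D)-\alpha$. □

## 5 Search by Bottlenecks

In this section the scores lie in $[0,R]$ for a public bound $R$.

### 5.1 Selection Among Few Candidates

We need a variant of selection from a data-dependent domain [1, 7]. For $\epsilon_0,\xi\in(0,1]$, put
$$N=bT,\qquad c=\frac{16}{\epsilon_0}\ln\frac N\xi.$$
Call a function $q(D,x)$ *sparse* if $\max\{q,0\}$ has sensitivity at most 4 and, on every dataset, at most $N$ nodes have $q>0$.

The mechanism $\mathrm{Select}(q)$ gives weight $e^{\epsilon_0q(x)/8}$ to each node with $q(x)>0$ and weight $e^{\epsilon_0c/16}=N/\xi$ to a symbol $\bot$. It samples in proportion to these weights. We say that it *errs* if it returns $\bot$ although some node has $q\ge c$.

**Lemma 7.** *For sparse $q$, $\mathrm{Select}(q)$ is $(\epsilon_0,4\xi)$-differentially private and errs with probability at most $\xi$.*

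*Proof.* Fix two neighbors. Consider the exponential mechanism on $\bot$ and on the nodes that are positive for at least one of them, with scores $c/2$ and $\max\{q,0\}$ and sensitivity 4. Its two output distributions agree within a factor $e^{\epsilon_0}$.

On either dataset, Select is this mechanism conditioned on avoiding at most $N$ nodes of weight one. These have total probability at most $\xi$. The additive privacy term is thus at most $(1+e^{\epsilon_0})\xi\le4\xi$. Finally, if some node has $q\ge c$, then $\bot$ has probability at most $e^{-\epsilon_0c/16}\le\xi$. □

### 5.2 Score Functions

We first aim for a public target score $g$.

**Levels.** For a proper descendant $y$ of $x$, let $w_x(y)$ be the maximum, over paths from $x$ to $y$, of the smallest score on the path, excluding $x$. Put $w_x(x)=\infty$, and put $w_x(y)=-\infty$ if $y$ is unreachable from $x$. The *level* of $x$ is
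$$\lambda(x)=\max\{0,\ \text{the }(T+1)\text{-th largest value of }w_x\},$$
where values are counted with multiplicity. It measures how far a search from $x$ has to lower its standards in order to visit more than $T$ nodes.

**Finishing.** Define
$$f_x(y)=\min\{w_x(y)-\lambda(x),\ s(y)-g+3c\},\qquad \pi(x)=\max\{0,\max_yf_x(y)\}.$$
A node with $f_x(y)>0$ nearly meets the target and can be reached above the level of $x$.

**Jumping.** Suppose that the current node is $v$, and write $\ell=\lambda(v)$. The *gain* of a node $x$ is
$$\chi(x)=\max\{\lambda(x)-\ell,\ \pi(x)\}.$$
We look for a node of substantial gain that is reached through nodes of limited gain. Let
$$\rho(u)=\max_{v=u_0,\dots,u_j=u}\ \min_{1\le i\le j}\ \min\{s(u_i)-\ell+c,\ 3c-\chi(u_{i-1})\}.$$
The maximum is over paths with $j\ge1$, and it is $-\infty$ if there is no such path. Let $\rho^*$ be the $(N+1)$-th largest positive value of $\rho$, or zero if at most $N$ values are positive. Put
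$$q_v(u)=\min\{\rho(u)-\rho^*,\ \chi(u)-c\}.$$

**Sensitivities.** Maxima, minima and order statistics do not increase sensitivity, and the infinite values above depend only on the graph. Hence $w_x$ and $\lambda$ have sensitivity at most 1. The functions $f_x,\pi,\chi,\rho,\rho^*$ have sensitivity at most 2, and $q_v$ has sensitivity at most 4. By the definitions of $\lambda$ and $\rho^*$, at most $T$ nodes have $f_v>0$ and at most $N$ have $q_v>0$. Thus $f_v$ and $q_v$ are sparse.

### 5.3 Search Strategy

```
Input:  dataset D, target g, number of stages K
Output: a node or ⊥
1: v ← ⊤
2: for i ← 1, ..., K do
3:     y ← Select(f_v);  if y ≠ ⊥ then return y
4:     u ← Select(q_v);  if u = ⊥ then return ⊥
5:     v ← u
6: end for
7: return ⊥
```
**Fig. 2.** The procedure $\mathrm{Climb}(g)$.

Every node returned by Figure 2 has $f_v>0$, so its score exceeds $g-3c$. In the following converse, the slack $7c$ does not accumulate over the stages.

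**Lemma 8.** *Let $g\le\mathrm{val}^T_{7c}(D)$ and $K>\min\{H,T,R/c+1\}$. If no call to Select errs, then $\mathrm{Climb}(g)$ returns a node.*

Appendix A contains the proof.

**Theorem 9.** *Let $0<\epsilon\le1$ and $0<\delta,\eta\le1/2$. Let the scores lie in $[0,R]$ with $R\ge1/\epsilon$, and put $\kappa=\min\{H,T,(R\epsilon)^{2/3}\}$. There is an $(\epsilon,\delta)$-differentially private algorithm that makes $O(\kappa b^2T^2\log(2R))$ score evaluations and, with confidence $1-\eta$, has error*
$$O\!\left(\frac{\sqrt\kappa}{\epsilon}\,\sqrt{\log(2R)\log(1/\delta)}\;\log\frac{bT\log(2R)}{\delta\eta}\right)$$
*for $T$ steps.*

*Proof.* Set $K=\lceil\kappa\rceil+2$, $J=\lceil\log_2(R+1)\rceil$, $M=2KJ$ and
$$\epsilon_0=\frac{\epsilon}{\sqrt{8M\ln(2/\delta)}},\qquad\xi=\frac{\min\{\delta,\eta\}}{8M}.$$
Then $7c$ is within the stated bound, and $c\ge\sqrt\kappa/\epsilon\ge1$. If $\kappa=(R\epsilon)^{2/3}$, this gives $R/c\le\kappa$. So $K$ satisfies the condition of Lemma 8 in all cases.

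The algorithm is a binary search. It starts with $lo=0$, $hi=\lfloor R/c\rfloor+1$ and the stored node $\top$. While $hi-lo>1$, it runs $\mathrm{Climb}(ic)$ for $i=\lfloor(lo+hi)/2\rfloor$. If a node is returned, it stores that node and sets $lo=i$. Otherwise it sets $hi=i$. It outputs the last stored node.

*Privacy.* There are at most $M$ calls to Select. In each of them, $v$ and $g$ are determined by earlier outputs. Lemma 7 and Theorem 2 with $\delta'=\delta/2$ give the parameters $\epsilon/2+2M\epsilon_0^2\le\epsilon$ and $4M\xi+\delta/2\le\delta$.

*Error.* With probability at least $1-M\xi\ge1-\eta$, no call errs. By Lemma 8, $hi\cdot c>\mathrm{val}^T_{7c}(D)$ then holds throughout. The stored node always has score above $(lo-3)c$. Its final score thus exceeds $\mathrm{val}^T_{7c}(D)-4c$.

*Evaluations.* The bottleneck version of Dijkstra's algorithm finds the $T+1$ largest values of $w_x$ with $O(bT)$ evaluations. This determines $\lambda(x)$, $\pi(x)$ and the positive values of $f_x$. The function $\rho$ is also a bottleneck value, with capacities on the edges. Finding its $N+1$ largest values, and hence the positive values of $q_v$, requires $\chi$ at $O(N)$ nodes. Each of the at most $KJ$ stages therefore uses $O(b^2T^2)$ evaluations. □

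## 6 Analytical Evaluation

### 6.1 Lower Bounds

**Theorem 10.** *Consider the lattice of $m$ binary attributes with hierarchies of height one, so that $H=b=m$. For every $\alpha>0$ and every integer $1\le d\le\min\{m/2,T\}$, there is a score function of sensitivity at most one, with values in $[0,5\alpha d]$, such that the following holds for every mechanism that has error $\alpha$ for $T$ steps with confidence $2/3$.*

1. *If the mechanism is $\epsilon$-differentially private, then $3\alpha+1\ge(d-1)\ln2/\epsilon$.*
2. *If it is $(\epsilon,\delta)$-differentially private with $\epsilon\le1$ and $\delta\le\epsilon/(5\sqrt d)$, then $72\alpha+1\ge\sqrt d/(36\epsilon)$.*

Appendix B contains the proof.

Let $\epsilon\le1$. Once $\min\{H,T\}$ exceeds an absolute constant, the first part gives error $\Omega(\min\{H,T\}/\epsilon)$. Up to a logarithm, Theorem 6 attains this for $T\ge H$ and basic composition attains it for $T<H$.

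In the second part, take $d=\lfloor\kappa/2\rfloor$ and $\alpha=10^{-4}\sqrt d/\epsilon$. Then $5\alpha d\le R$, and the inequality fails for $\kappa\ge10^4$. Theorem 9 is thus optimal up to its logarithmic factors in all three regimes of $\kappa$.

### 6.2 Tightness of the Privacy Analysis

Theorem 5 fails for a fixed number of steps, and its coefficient 2 cannot be lowered.

**Proposition 11.** *Fix $\tilde\epsilon,\epsilon_f>0$.*

1. *If Figure 1 is run for exactly $T\ge2$ steps, there are a tree of depth two and a score function for which it is not $\frac{(T-1)\tilde\epsilon}{2}$-differentially private.*
2. *For $H\ge2$ and $\epsilon'<(2H-2)\tilde\epsilon$, there are a tree of depth $H$, a score function and a value of $\gamma$ for which Figure 1 is not $\epsilon'$-differentially private.*

*Proof.* Call $e^{\tilde\epsilon s(x)/2}$ the weight of $x$. By raising some scores by one and lowering others by one, a neighboring dataset can multiply their relative weights by $e^{\tilde\epsilon}$.

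For the first claim, give the root $L$ leaf children of weight 1 and a child $z$ of weight $L$. The only child $y$ of $z$ has a score tending to infinity. In this limit, the output differs from $y$ exactly when $z$ is not selected in the first $T-1$ steps. As $L\to\infty$, this probability tends to $2^{-(T-1)}$. On a neighbor it tends to $(1+e^{\tilde\epsilon})^{-(T-1)}$. The ratio exceeds $e^{(T-1)\tilde\epsilon/2}$.

For the second claim, give the root a child $z$ of weight 1 with a single child $y$. Also attach to the root two paths of $H-1$ nodes, each node of weight $\omega$. Append a leaf $v$ to the first path and $L$ leaves to the second. Let the scores of the $L$ leaves, of $v$ and of $y$ tend to infinity, in increasing order and with growing gaps. Then let $L\to\infty$, and then $\gamma\to0$.

In this limit the search stops among the $L$ leaves. It returns $v$ exactly when it completes the first path before the second, and the second before selecting $z$. As $\omega\to0$, this has probability $(C+o(1))\omega^{2H-2}$, where $C>0$ counts the admissible orders of the path nodes. Replacing $\omega$ by $e^{\tilde\epsilon}\omega$ gives the limiting ratio $e^{(2H-2)\tilde\epsilon}$. □

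### 6.3 Consequences for SafePub

Run Figure 1 with total budget $\epsilon_{search}$ to choose a generalization scheme. Then draw a fresh sample and apply SafePub's anonymization operator. For every fixed scheme, this second phase is $(\epsilon_{anon},\delta)$-differentially private [2, 16]. By composition, the release is $(\epsilon_{search}+\epsilon_{anon},\delta)$-differentially private. It remains truthful and $k$-anonymous.

For illustration, the US Census lattice in [2] has nine attributes and $19{,}440=2^4\cdot3^5\cdot5$ nodes. Since each hierarchy has at least two levels, this factorization implies $H\le26$. Each step can therefore use a budget of $\epsilon_{search}/53$, compared with $\epsilon_{search}/300$ in the default configuration of [2]. The budget per step stays the same if the expected length of the search is increased.

## 7 Related Work

The closest result is that of Liu and Talwar [17], from whom we take geometric stopping. They show that the best of a geometric number of independent $\epsilon$-private trials is $3\epsilon$-private. Papernot and Steinke [19] treat other stopping distributions. Wang et al. [22] allow adaptive proposals whose densities stay between $c_1$ and $c_2$ times a fixed prior, at an additional cost proportional to $\ln(c_2/c_1)$. Best-first search gives probability zero to nodes outside the frontier, so this bound does not apply. These works handle arbitrary private trials, whereas we require scores of bounded sensitivity.

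Optimal composition for exponential mechanisms [6] improves constants, but its cost still grows polynomially with $T$. Target charging [5] pays only for outcomes in designated target sets, which does not by itself help when every step is a close decision. Gupta et al. [12] and Ghazi et al. [11] analyze greedy algorithms whose privacy loss is independent of the number of rounds. They need monotone scores and a bound on the total contribution of a record to the selected candidates. Heavy-hitter algorithms on trees, such as [15], use the fact that a record affects a single root-to-leaf path. In our setting one record may move every score in either direction.

The description of non-private best-first search by bottlenecks is known from work on high-water marks and benches [14]. Section 5 develops a version of this idea with bounded sensitivity. Bounding the number of updates by the range divided by the progress per update, which produces our cube root, also underlies the Ladder mechanism [3]. Our lower bounds embed standard packing [13] and fingerprinting arguments [4, 10, 21] into a lattice.

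## 8 Summary and Discussion

When only the result is published, a best-first search can backtrack for many steps at a logarithmic cost in error. For $T\ge H$, the worst-case error is linear in the depth under pure differential privacy. Under approximate differential privacy it grows with the square root of the depth, until a bound depending on the score range takes over.

Both algorithms must keep their internal computation, including their running time, secret. Our quality guarantees refer to $\alpha$-runs, which need not find a global optimum. The lower bounds use constructed scores, so particular quality models may admit smaller errors. We have performed no experiments, and the constants in Theorem 9 are large.

## 9 Future Work

It remains open whether the error of Theorem 9 can be achieved with nearly $bT$ score evaluations. It would also be useful to know whether Lemma 4 has analogues for beam search, or for candidates that are evaluated by arbitrary private algorithms.

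## A Proof of Lemma 8

Fix $D$, put $\alpha=7c$, and let $g\le\mathrm{val}^T_\alpha(D)$. We construct a single $\alpha$-run that follows all jumps of the algorithm.

Call a node a *goal* if its score is at least $g$. A *$\theta$-state* is the node set $A$ of an $\alpha$-run, of any length, such that all scores in $F(A)$ are at most $\theta$. Write $C_\theta(x)=\{y:w_x(y)>\theta\}$. This set contains $x$.

**Lemma 12.**

(a) *A $\theta$-state without goals has at most $T$ nodes.*

(b) *The set $C_\theta(\top)$ is a $\theta$-state. If $A$ is a $\theta$-state, $\theta'\ge\theta$, and $x\in A\cup F(A)$ satisfies $s(x)\ge\theta-\alpha$, then $A\cup C_{\theta'}(x)$ is a $\theta'$-state.*

(c) *In a stage with level $\ell$, if $\chi(x)<3c$, then $C_{\ell+6c}(x)$ contains no goal.*

*Proof.* (a) Otherwise the first $T+1$ nodes would form an $\alpha$-run of length $T$ with all scores below $g$.

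(b) Append $x$ to the run if it is not already present. This is allowed because $s(x)\ge\theta-\alpha$. Then append a best frontier node as long as its score exceeds $\theta'$. Such a node cannot belong to $F(A)$, so it is a child of $x$ or of a node appended after $x$. By induction it lies in $C_{\theta'}(x)$.

The process ends in a $\theta'$-state containing $x$. This state contains all of $C_{\theta'}(x)$, because a path leaving it passes through a node of score at most $\theta'$. The same process, started from the run $(\top)$, proves the claim about the root.

(c) We have $\lambda(x)<\ell+3c$. A goal $y\in C_{\ell+6c}(x)$ would satisfy $w_x(y)-\lambda(x)>3c$ and $s(y)-g+3c\ge3c$. This would give $\chi(x)\ge\pi(x)\ge3c$. □

*Proof of Lemma 8.* Call a stage *open* if the selection in line 3 returns $\bot$. Consider an open stage with current node $v$ and level $\ell$, and put $\theta=\ell+6c$. We prove the following by induction.

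> There is a $\theta$-state $A$ without goals that contains the current nodes of this and all earlier stages. Line 4 selects a node $u\in A\cup F(A)$ with $s(u)>\theta-\alpha$ and $\chi(u)>c$.

*Step 1: reaching $v$.* Since line 3 did not err, $\chi(v)=\pi(v)<c$. By Lemma 12(c), $C_\theta(v)$ contains no goal. In the first stage, let $A_0=C_\theta(\top)$.

In a later stage, let $A^-$ and $\ell^-$ belong to the preceding stage. There the gain of $v$ exceeded $c$. As $\pi(v)<c$, this means
$$\ell>\ell^-+c.\tag{1}$$
Let $A_0=A^-\cup C_\theta(v)$. In both cases, Lemma 12(b) shows that $A_0$ is a $\theta$-state, and it contains no goal.

Moreover, the set $Q=\{y:w_v(y)\ge\ell\}$ has at least $T+1$ nodes. For the root this holds because all nodes are reachable and all scores are nonnegative. In later stages it holds because $\ell>0$ by (1).

*Step 2: there are few candidates.* Put
$$U=\{u:\rho(u)>0\},\qquad I=\{v\}\cup\{u\in U:\chi(u)<3c\}.$$
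Take $u\in U$ and a path attaining $\rho(u)$. All its nodes after $v$ lie in $U$ and have scores above $\ell-c=\theta-\alpha$. All its nodes before $u$ lie in $I$. Applying Lemma 12(b) successively along such paths shows that
$$A=A_0\cup\bigcup_{x\in I\setminus\{v\}}C_\theta(x)$$
is a $\theta$-state. It contains no goal by Lemma 12(c), so $|I|\le|A|\le T$ by Lemma 12(a). Every node of $U$ is a child of a node of $I$. Hence $U\subseteq A\cup F(A)$ and $|U|\le bT=N$, which gives $\rho^*=0$.

*Step 3: one candidate is good.* For $y\in Q\setminus\{v\}$, a path attaining $w_v(y)$ stays in $Q$, and its scores after $v$ are at least $\ell$. If every node of $Q$ had gain below $2c$, these paths would show $Q\subseteq I$. This contradicts $|Q|>T$.

So some such path contains a node of gain at least $2c$. Let $u_*$ be the first one on it. Then $u_*\ne v$ and $\rho(u_*)\ge c$, and therefore $q_v(u_*)\ge c$. Since line 4 does not err, it selects a node $u$ with $q_v(u)>0$. This node lies in $U$ and has gain above $c$, which completes the induction.

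*Step 4: counting stages.* Suppose that the first $t$ stages are open. Each moves to a proper descendant, so $t\le H$. Their current nodes are distinct and lie in one state without goals, so $t\le T$. Their levels lie in $[0,R]$, so (1) gives $t\le R/c+1$. Hence $t<K$, and some stage returns a node in line 3. □

## B Proof of Theorem 10

### B.1 The Score Function

Identify a node with the set of attributes that it retains, so that $\top=\emptyset$. Write attribute values as $\pm1$. For $i\le d$, let $a_i$ be the sum of the $i$-th attribute over $D$. The other attributes do not affect the score, and we hold them constant in the datasets below.

For $1\le j\le d$, a string $\sigma\in\{\pm1\}^j$ denotes the node that contains, for each $i\le j$, attribute $2i$ if $\sigma_i=1$ and attribute $2i-1$ otherwise. Define the penalties
$$p_i(\sigma)=\min\{4\alpha,\max\{0,-\sigma_ia_i\}\}$$
and the scores
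$$s(D,\sigma)=\begin{cases}5\alpha j-p_j(\sigma),&j<d,\\ 5\alpha d-\max_{i\le d}p_i(\sigma),&j=d.\end{cases}$$
All other nodes have score zero. The sensitivity is at most one, and the values lie in $[0,5\alpha d]$.

Suppose that, after $j<d$ steps, an $\alpha$-run has visited exactly the prefixes of a string whose penalties are at most $\alpha$. Apart from the two extensions of this string, all frontier nodes have score at most $5\alpha j$.

If $j+1<d$, one extension has score $5\alpha(j+1)$. The run must then choose an extension whose new penalty is at most $\alpha$. If $j+1=d$, one extension has score at least $5\alpha d-\alpha$. By induction,
$$\mathrm{val}^T_\alpha(D)\ge5\alpha d-2\alpha.$$

A successful output thus has score at least $5\alpha d-3\alpha$. It must be a string of length $d$ with
$$\sigma_ia_i\ge-3\alpha\quad\text{for all }i\le d.\tag{2}$$
We replace every output that is not a string of length $d$ by a fixed such string. On every dataset, (2) holds with probability at least $2/3$.

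### B.2 Pure Differential Privacy

Let $n=\lfloor3\alpha\rfloor+1$. On $n$ copies of a record $z\in\{\pm1\}^d$, condition (2) forces $\sigma=z$. Removing the records one at a time shows that the empty dataset yields $z$ with probability at least $\frac23e^{-\epsilon n}$. Summing over $z$ gives $\frac23\,2^de^{-\epsilon n}\le1$. Hence $3\alpha+1\ge n\ge(d-1)\ln2/\epsilon$.

### B.3 Approximate Differential Privacy

Let $n=\lceil72\alpha\rceil$. Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw independent records $z_1,\dots,z_n\in\{\pm1\}^d$ with independent coordinates and mean $\mu$. Then $\mathbb E|a_i|\ge n\,\mathbb E|\mu_i|=n/2$, and the beta posterior gives $\mathbb E[\mu\mid D]=a/(n+2)$.

Condition (2) implies $\langle\sigma,a\rangle\ge\|a\|_1-6\alpha d$, while $\langle\sigma,a\rangle\ge-\|a\|_1$ always holds. Conditioning on $D$, we obtain
$$\mathbb E\langle\sigma,a\rangle\ge\tfrac13\mathbb E\|a\|_1-6\alpha d\ge\frac{dn}{12}.$$
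Since $\sigma$ and $\mu$ are independent given $D$,
$$\sum_{j=1}^n\mathbb E\langle\sigma,z_j-\mu\rangle=\frac{2}{n+2}\,\mathbb E\langle\sigma,a\rangle\ge\frac d{18}.\tag{3}$$

Fix $j$, and let $\sigma'$ be the output on $D$ without $z_j$. Put $Y=\langle\sigma,z_j-\mu\rangle$ and $Y'=\langle\sigma',z_j-\mu\rangle$. Both are at most $2d$ in absolute value. Given $\mu$, the string $\sigma'$ is independent of $z_j$. Thus $\mathbb EY'=0$ and $\mathbb EY'^2\le d$, so the positive and negative parts satisfy $\mathbb EY'_+=\mathbb EY'_-\le\sqrt d/2$.

Applying differential privacy for fixed $\mu,z_1,\dots,z_n$ and averaging gives
$$\mathbb EY_+\le e^\epsilon\,\mathbb EY'_++2d\delta,\qquad\mathbb EY'_-\le e^\epsilon\,\mathbb EY_-+2d\delta.$$
With $\epsilon\le1$ and $\delta\le\epsilon/(5\sqrt d)$, it follows that
$$\mathbb EY\le\sinh(\epsilon)\sqrt d+4d\delta\le2\epsilon\sqrt d.$$
Together with (3), this yields $72\alpha+1\ge n\ge\sqrt d/(36\epsilon)$. □
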